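# Learning Rényi Regularised Policies at Every Reward Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Rényi regularised reinforcement learning (RL) fits a policy to a posterior over trajectories by minimising an $\alpha$-Rényi divergence. We ask how much data this takes in finite, undiscounted problems with known rewards and unknown stochastic dynamics. Let $0<\alpha<1$, and consider $S$ states, $A$ actions and horizon $T$. We show that $n$ episodes give excess $\alpha$-divergence $\tilde O((S^2A/n)^\alpha)$ simultaneously for all rewards, however large. For a single reward, optimising the Rényi objective to accuracy $\varepsilon$ takes $\tilde O(SAT^2e^{(1-\alpha)\Gamma/\alpha}\varepsilon^{-1/\alpha})$ episodes. Here $\Gamma$ is the variational gap, which takes the place of the reward range in bounds for risk-sensitive RL. Outside degenerate parameter ranges, the first bound is minimax optimal up to logarithms, and the second up to logarithms and the factor $T^2$. Both follow from a simulation theorem that does not depend on the horizon, the number of states or the Markov property. Finally, we prove that the $\alpha$-divergences with $0<\alpha<1$ are the only $f$-divergences for which RL as inference can be learned uniformly over rewards.

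## 1 Introduction

An agent that learns from interaction never sees the rarest transitions of its environment. If those transitions can carry arbitrarily large rewards, no amount of data guarantees a near-optimal expected return. Sample complexity bounds in RL therefore depend on the scale of the rewards. For objectives that exponentiate the return, this dependence is exponential (Fei et al., 2020; Essakine & Vernade, 2026).

The paper *Rényi Regularised Reinforcement Learning* (Anonymous; henceforth RRRL) obtains such an objective by applying Rényi variational inference to the posterior over trajectories. Its algorithms are restricted to deterministic environments, where the optimal policy does not depend on $\alpha$. It also proposes $f$-divergence and importance weighted inference as further options. This leaves two questions. What does it cost to learn the Rényi objective in a stochastic environment? And is there a reason to prefer it to other inference procedures?

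We show that for $0<\alpha<1$ the cost is controlled by how well the best policy approximates the posterior, whatever the scale of the rewards. The order $\alpha$ is the exponent of the learning rate. No other $f$-divergence admits any rate that is uniform over rewards, and neither does the importance weighted bound.

Table 1 summarises the rates. Sec. 2 sets up the problem and reviews earlier work. Sec. 3 studies planning with an inaccurate model, and Sec. 4 turns this into algorithms. Sec. 5 states their guarantees and the lower bounds.

| Objective | Upper bound | Lower bound |
|---|---|---|
| $0<\alpha<1$, all rewards at once | $(S^2A/n)^\alpha$ | $(S^2A/n)^\alpha$ |
| $0<\alpha<1$, one arbitrary reward | $(SA\min\{S,T^2\}/n)^\alpha$ | $(SA/n)^\alpha$ |
| Any other $f$-divergence, including KL | none | does not tend to zero |

Table 1: **Worst-case excess divergence after $n$ episodes, with no bound on the rewards.** Logarithms and constants depending on $\alpha$ are omitted, and rates are capped at 1. The lower bounds assume $S\ge16$, $A\ge2$ and $T\ge\log_2S+1$.

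### Contributions

- A simulation theorem for $0<\alpha<1$ that holds for all rewards, with a converse identifying what an agent must know about its environment.
- Algorithms and lower bounds for tabular Markov decision processes (MDPs), giving the first two rows of Table 1.
- Sample complexity bounds whose exponential dependence on the variational gap is optimal.
- A classification of the $f$-divergences that can be learned uniformly over rewards.

## 2 Preliminaries and related work

### 2.1 Environments, policies and tasks

Fix a horizon $T$, a finite state space, an initial state $s_0$ and a finite set of actions at each state. A trajectory is $\tau=(s_0,a_0,\dots,a_{T-1},s_T)$. We describe an *environment* and a *policy* by the weights

$$\mu(\tau)=\prod_{t<T}p(s_{t+1}\mid s_{0:t},a_{0:t}),\qquad x_\pi(\tau)=\prod_{t<T}\pi(a_t\mid s_{0:t},a_{0:t-1}).$$

The law of the trajectory is $q^\mu_\pi=\mu x_\pi$. Both factors may depend on the whole history, so partially observed problems are included. The set of all $x_\pi$ is the convex hull of the weights of deterministic policies (Kuhn, 1953). An *MDP* has transitions $p(s'\mid s,a)$, at most $S$ states and at most $A$ actions per state.

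A *task* is a function $w(\tau)\ge0$. A *Markov task* has the form

$$w(\tau)=e^{\beta G(\tau)}\prod_{t<T}\pi_b(a_t\mid s_t),\qquad G(\tau)=\sum_{t<T}r(s_t,a_t).$$

Here $\beta>0$ is the inverse temperature, $\pi_b>0$ is a possibly unnormalised base policy, and the rewards lie in $[-\infty,\infty)$. The learner is told the task and does not know the environment. The *evidence* is $Z_\mu=\sum_\tau\mu w$, and the *posterior* is $P_\mu=\mu w/Z_\mu$ (Levine, 2018).

We write $C$ for absolute constants and $C_\alpha,c_\alpha$ for positive constants depending only on $\alpha$. The notation $\tilde O$ hides these and logarithmic factors. Unless stated otherwise, $0<\alpha<1$.

### 2.2 The Rényi objective and its variational gap

The objective of RRRL is the variational Rényi bound of Li & Turner (2016):

$$\mathcal L_\alpha(\pi)=\log Z_\mu-D_\alpha(q^\mu_\pi\|P_\mu)=\frac{\log F_\mu(\pi)}{1-\alpha},\qquad F_\mu(\pi)=\sum_\tau\mu\,x_\pi^\alpha\,w^{1-\alpha}.\tag{1}$$

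Ito & Kashima (2024) study the same objective, and Dvijotham & Todorov (2011) a related one. A star denotes the maximum over policies. We define the *variational gap* and the *loss* by

$$\Gamma=\min_\pi D_\alpha(q^\mu_\pi\|P_\mu),\qquad \ell_\mu(\pi)=\frac{F^*_\mu-F_\mu(\pi)}{Z_\mu^{1-\alpha}},$$

with $\ell_\mu=0$ if $Z_\mu=0$. The loss is the excess $\alpha$-divergence, that is, the excess of $D_f(q\|P)=\sum Pf(q/P)$ over its minimum for $f(z)=1-z^\alpha$. It is related to the Rényi objective by

$$\mathcal L^*_\alpha-\mathcal L_\alpha(\pi)=-\frac1{1-\alpha}\log\big(1-e^{(1-\alpha)\Gamma}\ell_\mu(\pi)\big).\tag{2}$$

In a deterministic environment the posterior is the law of a policy, so $\Gamma=0$ for all rewards. If $\pi_b$ is normalised and $0\le G\le G_{\max}$, then $F_\mu(\pi_b)\ge1$ and $Z_\mu\le e^{\alpha\beta G_{\max}}F_\mu(\pi_b)$. Hence

$$\Gamma\le\alpha\beta G_{\max}.\tag{3}$$

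For a Markov task and kernels $p_t$, the maximiser of $F$ is found by *$\alpha$-soft value iteration*. Start from $W_T=1$ and set

$$U_t(s,a)=\pi_b(a\mid s)e^{\beta r(s,a)}\Big(\sum_{s'}p_t(s'\mid s,a)W_{t+1}(s')\Big)^{\frac1{1-\alpha}},\qquad W_t(s)=\Big(\sum_aU_t(s,a)\Big)^{1-\alpha}.\tag{4}$$

By Hölder's inequality and backward induction, $\pi_t(a\mid s)\propto U_t(s,a)$ is optimal among all policies. The policy is arbitrary where $W_t(s)=0$. This argument does not require the kernels to be normalised.

### 2.3 Sample complexity of related objectives

The recursion (4) is risk-seeking with parameter $\lambda=(1-\alpha)\beta$. For unregularised entropic risk, exponential lower bounds are due to Fei et al. (2020) and Mortensen & Talebi (2025). Essakine & Vernade (2026) show that the optimal factor is $e^{|\lambda|G_{\max}}$, and trace it to a $\chi^2$-divergence between tilted and untilted trajectory laws. For KL regularisation, Tiapkin et al. (2023) obtain $1/\varepsilon$ rates, and Liu (2026) obtains minimax rates with a generative model. All of these guarantees need bounded rewards. We know of no earlier sample complexity bound for (1).

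Our exploration builds on reward-free RL (Jin et al., 2020; Ménard et al., 2021; Zhang et al., 2021) and task-agnostic RL (Zhang et al., 2020). The distinction between $S^2A$ and $SA$ already appears there for expected returns. The role of $\Gamma$ resembles that of the KL-divergence in importance sampling (Chatterjee & Diaconis, 2018). For $\alpha\le1/2$, the rate $n^{-\alpha}$ is also that of mean estimation under a moment of order $1/(1-\alpha)$ (Bubeck et al., 2013).

## 3 Planning with an inaccurate model

The classical simulation lemma (Kearns & Singh, 2002) bounds the cost of model error in proportion to the reward range. We replace that range by the evidence. Write $h^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$ for the squared Hellinger distance, and set

$$H(\mu,\nu)=\max_\pi h(\mu x_\pi,\nu x_\pi).$$

**Theorem 1** ($\alpha$-soft simulation). *Let $0<\alpha<1$, let $\mu,\nu$ be any non-negative functions of the trajectory, and let $w$ be any task. If $\pi_\nu$ maximises $F_\nu$, then*

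$$F^*_\mu-F_\mu(\pi_\nu)\le\frac8{\alpha(1-\alpha)}\Big(\frac{Z_\mu+Z_\nu}2\Big)^{1-\alpha}H(\mu,\nu)^{2\alpha}.\tag{5}$$

*For a Markov task with normalised $\pi_b$ and $G\le G_{\max}$, the left side is also at most $\frac8{\alpha(1-\alpha)}e^{(1-\alpha)\beta G_{\max}}H(\mu,\nu)^2$.*

App. A.1 contains the proof.

The bound (5) is weak when the model invents a rare, highly rewarded trajectory, because then $Z_\nu\gg Z_\mu$. This suggests the *least-evidence rule*: given a compact confidence set of environments, plan in the member with the smallest evidence. If the set contains $\mu$, then $Z_\nu\le Z_\mu$, and

$$\ell_\mu(\pi_\nu)\le\frac8{\alpha(1-\alpha)}H(\mu,\nu)^{2\alpha}.\tag{6}$$

The scale of the rewards has disappeared.

A finer metric describes, up to a logarithm, what the agent has to know. For environments $\mu,\nu$, let

$$d_\alpha(\mu,\nu)=\max_{\pi,B}\big|q^\mu_\pi(B)^{\alpha/2}-q^\nu_\pi(B)^{\alpha/2}\big|,$$

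where $B$ ranges over sets of trajectories. An *opt-out action* is an initial action that forces a fixed trajectory $\tau_0$.

**Theorem 2** (planning is equivalent to estimation). *Let $0<\alpha<1$.*

*(a) Let $\delta\in(0,1]$ and $d_\alpha(\mu,\hat\mu)\le\delta$. For every task, the least-evidence rule on the $d_\alpha$-ball of radius $\delta$ around $\hat\mu$ has loss at most $C_\alpha\delta^2\log^\alpha(e/\delta)$ in $\mu$.*

*(b) If $\mu$ and $\nu$ share an opt-out action, there is a task for which every policy satisfies*

$$\max\{\ell_\mu(\pi),\ell_\nu(\pi)\}\ge\frac{\alpha(1-\alpha)}{256}\,d_\alpha(\mu,\nu)^2.$$

App. A.2 contains the proof.

Consider any class of environments sharing an opt-out action, and any way of collecting data. Part (a) converts an estimator into a planner for all tasks. Conversely, suppose a planner has loss at most $\varepsilon$ on all tasks in the true environment. By part (b), any environment in the class for which it has this property is within $C_\alpha\sqrt\varepsilon$ of the truth. Richens et al. (2025) prove a statement in a similar spirit for goal-conditioned agents.

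## 4 From the simulation theorem to algorithms

We now take the environment to be an MDP, accessed through whole episodes. Neither exploration scheme below looks at the task or at $\alpha$.

### 4.1 Exploration for all tasks

Fix the number of episodes $n$ and a failure probability $\eta$. Let $m_k(s,a)$ count the visits to $(s,a)$ before episode $k$. Let $\hat p_k$ be the empirical kernel, chosen arbitrarily at unvisited pairs. Put

$$L=(S+1)\log(nT+1)+\log(2SA/\eta),\qquad b_k(s,a)=\frac L{\max\{1,m_k(s,a)\}}.$$

In episode $k$, follow a policy $\pi_k$ that minimises $\mathbb E\exp(-\sum_tb_k(s_t,a_t))$ under $\hat p_k$. Such a policy is found by backward induction.

### 4.2 Least-evidence planning

The confidence set consists of all time-dependent Markov kernels with

$$h^2\big(p'_t(\cdot\mid s,a),\hat p_{n+1}(\cdot\mid s,a)\big)\le b_{n+1}(s,a)\quad\text{for all }t,s,a.$$

Given a task, apply the least-evidence rule to this set. For a Markov task this takes two backward passes. The first starts from $Z_T=1$ and computes

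$$Z_t(s)=\sum_a\pi_b(a\mid s)e^{\beta r(s,a)}\min_{p'_t}\sum_{s'}p'_t(s'\mid s,a)Z_{t+1}(s'),$$

where each minimisation is convex. The second runs (4) with the minimising kernels.

### 4.3 Learning a single task

For one Markov task, we can avoid estimating whole transition distributions. We append the time to the state, so there are $N\le SAT$ pairs $z=(t,s,a)$, each visited at most once per episode. In this algorithm $L=\log(2Nn^2)$ and $b_k(z)=1/(1+m_k(z))$. The first step is a variant of delayed Q-learning (Strehl et al., 2006).

1. **Explore for $n$ episodes.** Start with $Q(z)=T$ and act greedily. Put $V=\max_aQ$, with $V=0$ at time $T$. On each transition $z\to s'$, record the target $Y=b_k(z)+V(s')$. Once $z$ has $M=\lceil2TL/Q(z)\rceil$ targets, with mean $\bar Y$, set $Q(z)\leftarrow\min\{Q(z),\bar Y+L/M\}$ at the end of the episode and discard them.
2. **Replay.** Run each of the $n$ greedy policies for eight new episodes.
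3. **Plan.** Let $m(z)=m_{n+1}(z)$ be the count from step 1. If $m(z)\ge3L$, let $\hat p(\cdot\mid z)$ be the empirical law of the first $m(z)$ successors of $z$ in step 2. Send every other pair to a new absorbing state $\dagger$, and give trajectories that reach $\dagger$ weight zero. Return the policy from (4) for $\hat p$, with $W_t(\dagger)=0$. If step 2 supplied too few successors, return any policy.

## 5 Results

All lower bounds allow arbitrary adaptive learners. We call $(S,A,T)$ *non-degenerate* if $S\ge16$, $A\ge2$ and $T\ge\log_2S+1$.

**Theorem 3** (all tasks). *(a) In every MDP, with probability at least $1-\eta$, the algorithm of Secs. 4.1–4.2 satisfies*

$$\ell_\mu(\hat\pi)\le\frac C{\alpha(1-\alpha)}\Big(\frac{S^2A\log^2(2SAnT/\eta)}n\Big)^\alpha$$

*simultaneously for all tasks and all $\alpha\in(0,1)$.*

*(b) Fix $\alpha\in(0,1)$ and non-degenerate $(S,A,T)$. For every learner that explores for $n$ episodes and then maps tasks to policies, there is an MDP in which, with probability at least $3/8$, its loss on some Markov task is at least $c_\alpha\min\{1,S^2A/n\}^\alpha$.*

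Apps. A.3 and A.5 contain the proofs. Since (a) is simultaneous, it remains valid when $\beta$, $\alpha$ or the base policy are tuned on the same data.

**Theorem 4** (one task). *Let $0<\alpha<1$.*

*(a) For every MDP and Markov task, the algorithm of Sec. 4.3 uses $9n$ episodes and satisfies*

$$\mathbb E\,\ell_\mu(\hat\pi)\le\frac C{\alpha(1-\alpha)}\Big(\frac{SAT^2\log^3(2SAnT)}n\Big)^\alpha.$$

*(b) For non-degenerate $(S,A,T)$ and every $n$, there is a Markov task on which every learner using $n$ episodes has, in some MDP, loss at least $c_\alpha\min\{1,SA/n\}^\alpha$ with probability at least $1/2$.*

Apps. A.4 and A.5 contain the proofs. Equation (2) translates these results into statements about the Rényi objective itself.

**Corollary 1** (the variational gap sets the cost). *Let $0<\alpha<1$ and $0<\varepsilon\le1$. Let $n^*$ be the least number of episodes with which some learner achieves $\mathcal L^*_\alpha-\mathcal L_\alpha(\hat\pi)\le\varepsilon$, with probability at least $2/3$, for every MDP and Markov task with $\Gamma\le\Gamma_0$. Then*

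$$c_\alpha\,SA\,\frac{e^{(1-\alpha)\Gamma_0/\alpha}}{\varepsilon^{1/\alpha}}\ \le\ n^*\ \le\ \tilde O\Big(SA\min\{S,T^2\}\,\frac{e^{(1-\alpha)\Gamma_0/\alpha}}{\varepsilon^{1/\alpha}}\Big).$$

*The lower bound assumes non-degenerate $(S,A,T)$, $\Gamma_0\ge\frac{\log2}{1-\alpha}$, and $\varepsilon$ below a constant depending on $\alpha$.*

App. A.5 contains the proof. For a normalised base policy and returns in $[0,G_{\max}]$, (3) gives $e^{(1-\alpha)\Gamma/\alpha}\le e^{\lambda G_{\max}}$. Our exponential factor thus never exceeds the optimal one for entropic risk, and it can stay bounded as $G_{\max}\to\infty$. In this bounded setting, the second bound of Theorem 1 shows that $\tilde O(S^2Ae^{\lambda G_{\max}}/\varepsilon)$ episodes also suffice.

We finally turn to other inference procedures. Let $f$ be convex and not affine on $(0,\infty)$, with $f(0)$ defined as a limit. Call an inference objective *uniformly learnable* if, for all $S,A,T$ and $\varepsilon>0$, some learner with a fixed number of episodes returns an $\varepsilon$-optimal policy with probability at least $2/3$, for every MDP and every Markov task with finite rewards.

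**Theorem 5** (no other divergence is learnable). *The objective $D_f(q^\mu_\pi\|P_\mu)$ is uniformly learnable if and only if*

$$f(z)=-cz^\alpha+c_1z+c_0\qquad\text{with }c>0\text{ and }0<\alpha<1.$$

*For $\alpha\ge1$, the objective $\mathcal L_\alpha$ is not uniformly learnable even among instances with $\Gamma\le\log2$. The importance weighted bound (Burda et al., 2016) is not uniformly learnable for any fixed number of samples.*

App. A.6 contains the proof. The reason is that an unobserved event can change the evidence by any factor. A learnable divergence must therefore have an optimal policy that does not depend on the normalisation of the posterior.

## 6 Discussion

These results give the inference view of RL a statistical role. The evidence, which is a constant for the purposes of optimisation, selects the model to plan in. The variational gap determines the exponential cost of learning. The value $\alpha=1$ is a sharp boundary: below it a bounded gap implies bounded sample complexity, and at or above it this fails. This is consistent with the known guarantees for KL regularisation, which assume bounded rewards.

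Several limits remain. The bounds for a single task differ by the factor $\min\{S,T^2\}$ in the number of episodes. The gap $\Gamma$ can grow linearly with the horizon, and Corollary 1 is a worst-case statement, so particular environments with a large gap may be much easier. We treat the undiscounted objective (1), and do not analyse the discounted operators or deep RL algorithms of RRRL. Nor do we address the Monte Carlo cost of backups over continuous actions.

### Conclusion

In finite-horizon tabular MDPs with known rewards, Rényi regularised RL with $0<\alpha<1$ can be learned at the minimax rate $n^{-\alpha}$, up to logarithms, in excess $\alpha$-divergence and uniformly over rewards. Among $f$-divergences, only this family admits a uniform rate.

## References

- Anonymous. Rényi regularised reinforcement learning. Manuscript.
- S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
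- Y. Burda, R. Grosse, R. Salakhutdinov. Importance weighted autoencoders. *ICLR*, 2016.
- S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed., 2006.
- I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.*, 1984.
- K. Dvijotham, E. Todorov. A unifying framework for linearly solvable control. *UAI*, 2011.
- A. Essakine, C. Vernade. Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717, 2026.
- Y. Fei, Z. Yang, Y. Chen, Z. Wang, Q. Xie. Risk-sensitive reinforcement learning: near-optimal risk-sample tradeoff in regret. *NeurIPS*, 2020.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. Preprint, 2021.
- C. Grimm, A. Barreto, S. Singh, D. Silver. The value equivalence principle for model-based reinforcement learning. *NeurIPS*, 2020.
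- G. Hardy, J. Littlewood, G. Pólya. *Inequalities*, 2nd ed., 1952.
- K. Ito, K. Kashima. Risk-sensitive control as inference with Rényi divergence. *NeurIPS*, 2024.
- T. S. Jayram. Hellinger strikes back. *APPROX-RANDOM*, 2009.
- C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. *ICML*, 2020.
- M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- H. Kuhn. Extensive games and the problem of information. 1953.
- S. Levine. Reinforcement learning and control as probabilistic inference. Preprint, 2018.
- Y. Li, R. Turner. Rényi divergence variational inference. *NeurIPS*, 2016.
- A. Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026.
- A. Marthe, A. Garivier, C. Vernade. Beyond average return in Markov decision processes. *NeurIPS*, 2023.
- P. Ménard et al. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.
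- O. Mortensen, M. S. Talebi. Entropic risk optimization in discounted MDPs. Preprint, 2025.
- J. Richens et al. General agents need world models. *ICML*, 2025.
- A. Strehl, L. Li, E. Wiewiora, J. Langford, M. Littman. PAC model-free reinforcement learning. *ICML*, 2006.
- D. Tiapkin et al. Fast rates for maximum entropy exploration. *ICML*, 2023.
- X. Zhang, Y. Ma, A. Singla. Task-agnostic exploration in reinforcement learning. *NeurIPS*, 2020.
- Z. Zhang, S. Du, X. Ji. Near optimal reward-free reinforcement learning. *ICML*, 2021.

## A Proofs

### A.1 The $\alpha$-soft simulation theorem

Let $x$ and $x'$ be the weights of the optimal policies for $\mu$ and $\nu$, and regard $F$ as a function of the policy weight. Put $\bar\mu=(\mu+\nu)/2$ and $\bar x=(x+x')/2$. Define functions $u,v$ with values in $[-1,1]$ by

$$\mu=\bar\mu(1+u),\quad\nu=\bar\mu(1-u),\quad x=\bar x(1+v),\quad x'=\bar x(1-v),$$

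taking them to be zero where undetermined. Let $\omega=\bar\mu\,\bar x^\alpha w^{1-\alpha}$. We bound the sum of two non-negative terms,

$$\Delta=[F_\mu(x)-F_\mu(x')]+[F_\nu(x')-F_\nu(x)].$$

Since $\bar x$ is the weight of a policy, $F_\mu(x)\ge F_\mu(\bar x)$. Therefore

$$F_\mu(x)-F_\mu(x')\ge2F_\mu(\bar x)-F_\mu(x)-F_\mu(x')=\sum\mu\,\bar x^\alpha w^{1-\alpha}\big[2-(1+v)^\alpha-(1-v)^\alpha\big].$$

The bracket equals $-2\sum_{j\ge1}\binom\alpha{2j}v^{2j}$. Every term of this series is non-negative, and the first is $\alpha(1-\alpha)v^2$. Adding the corresponding inequality for $\nu$ gives

$$\Delta\ge2\alpha(1-\alpha)\sum\omega v^2.$$

On the other hand, $|(1+v)^\alpha-(1-v)^\alpha|\le2|v|$, so

$$\Delta=\sum(\mu-\nu)w^{1-\alpha}(x^\alpha-x'^\alpha)\le4\sum\omega|u||v|\le4\Big(\sum\omega u^2\Big)^{1/2}\Big(\sum\omega v^2\Big)^{1/2}.$$

Combining these inequalities and then applying Hölder's inequality,

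$$\frac{\alpha(1-\alpha)}8\Delta\le\sum\omega u^2\le\Big(\frac{Z_\mu+Z_\nu}2\Big)^{1-\alpha}\Big(\sum\bar\mu\,\bar x\,|u|^{2/\alpha}\Big)^\alpha.\tag{7}$$

Now (5) follows from

$$\bar\mu|u|^{2/\alpha}\le\bar\mu u^2=\frac{(\mu-\nu)^2}{2(\mu+\nu)}\le(\sqrt\mu-\sqrt\nu)^2.$$

If $\pi_b$ is normalised and $G\le G_{\max}$, then

$$\omega\le e^{(1-\alpha)\beta G_{\max}}\bar\mu\,\big(\alpha\bar x+(1-\alpha)x_{\pi_b}\big).$$

The last factor is a policy weight, so the first inequality in (7) gives the second claim. ∎

### A.2 Equivalence of planning and estimation

**Part (a).** Let $\nu$ be the least-evidence model, so that $Z_\nu\le Z_\mu$ and $d_\alpha(\mu,\nu)\le2\delta$. In the notation above, $\bar q=\bar\mu\bar x$ is a probability distribution. For $t\in(0,1)$, apply the definition of $d_\alpha$ to the policy $\bar x$ and the event $B=\{u>t\}$:

$$2\delta\ge\bar q(B)^{\alpha/2}\big[(1+t)^{\alpha/2}-(1-t)^{\alpha/2}\big]\ge\alpha t\,\bar q(B)^{\alpha/2}.$$

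The same holds for $\{u<-t\}$. With $b=2(2\delta/\alpha)^{2/\alpha}$, we obtain $\bar q(|u|^{2/\alpha}>z)\le\min\{1,b/z\}$. Integrating over $z\in(0,1)$ gives

$$\sum\bar q\,|u|^{2/\alpha}\le b\,\big(1+\log^+(1/b)\big).$$

Substituting this into (7) proves (a).

**Part (b).** For $d\ge0$, the function $b\mapsto(b^{\alpha/2}+d)^{2/\alpha}$ is concave. Hence the set of non-negative pairs with $|a^{\alpha/2}-b^{\alpha/2}|\le d$ is convex, and $d_\alpha$ is attained at a deterministic policy $\pi_0$ and an event $B$. We may assume that $x_{\pi_0}=1$ on $B$ and that

$$a=q^\mu_{\pi_0}(B)>q^\nu_{\pi_0}(B)=\gamma a.$$

In particular, $\pi_0$ does not opt out. Let $w=1$ on $B$, let $w(\tau_0)=a^{1/(1-\alpha)}$, and let $w=0$ elsewhere. Both evidences lie in $(0,2a]$.

Put $\phi_\gamma(y)=\gamma y^\alpha+(1-y)^\alpha$. A policy that opts out with probability $1-y$ has $F_\mu\le a\phi_1(y)$ and $F_\nu\le a\phi_\gamma(y)$. Equality holds if it otherwise follows $\pi_0$.

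Both functions have second derivative at most $-\alpha(1-\alpha)$. Their maximisers are $1/2$ and $\gamma^{1/(1-\alpha)}/(1+\gamma^{1/(1-\alpha)})$, which are at least $(1-\gamma)/4$ apart. Every $y$ is at least $(1-\gamma)/8$ from one of them. So

$$\max\{\ell_\mu,\ell_\nu\}\ge\frac{a^\alpha}2\cdot\frac{\alpha(1-\alpha)}2\cdot\frac{(1-\gamma)^2}{64}.\tag{8}$$

Finally, $d_\alpha^2=a^\alpha(1-\gamma^{\alpha/2})^2\le a^\alpha(1-\gamma)^2$. ∎

Note that (8) holds for any such $\pi_0$ and $B$, whether or not they attain $d_\alpha$.

### A.3 The upper bound for all tasks

We need a truncated chain rule for the Hellinger distance. Inequalities of this kind are known (Jayram, 2009; Foster et al., 2021), and we include a proof for completeness. We use repeatedly that, for $0\le g\le1$,

$$\big|(\mathbb E_qg)^{1/2}-(\mathbb E_{q'}g)^{1/2}\big|\le h(q,q').\tag{9}$$

**Lemma 1.** *Let $q,q'$ be the trajectory laws of one policy under kernels $p,p'$. Suppose that at step $t$ the kernels satisfy $h^2(p,p')\le b_t$, where $b_t$ is a function of $(s_{0:t},a_{0:t})$. Then $h^2(q,q')\le81\kappa$, where $\kappa=\mathbb E_q[1\wedge\sum_tb_t]$.*

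*Proof.* Let $\sigma$ be the first $t$ with $\sum_{j\le t}b_j>1$, or $T$ if there is none. Let $q''$ use $p'$ at steps $t<\sigma$ and $p$ afterwards. Set

$$\Pi=\prod_{t<\sigma}\sum_{s'}\sqrt{pp'}\ \ge\ 1-\tfrac12\sum_{t<\sigma}b_t\ \ge\ \tfrac12 .$$

Then $g=1/\Pi-1$ satisfies $0\le g\le1\wedge\sum_tb_t$. The function $\sqrt{qq''}/\Pi$ is a product of normalised kernels, so it sums to one. Writing $h_1=h(q,q'')$ and using Cauchy–Schwarz,

$$\tfrac12h_1^2=\sum\sqrt{qq''}\,g=\mathbb E_qg+\sum\sqrt q\,g\,(\sqrt{q''}-\sqrt q)\le\kappa+\sqrt\kappa\,h_1.$$

Thus $h_1\le3\sqrt\kappa$. Since $q(\sigma<T)\le\kappa$, (9) gives $q''(\sigma<T)\le16\kappa$. The laws $q'$ and $q''$ agree outside this event, so $h^2(q',q'')\le32\kappa$. The triangle inequality finishes the proof. ∎

We also use a standard martingale bound. Let $Y_k\in[0,1]$ be adapted, with conditional means $y_k$. The exponentials of $\sum(y_k/2-Y_k)$ and $\sum(Y_k-2y_k)$ are supermartingales. Hence each of the inequalities

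$$\sum y_k\le2\sum Y_k+2L',\qquad\sum Y_k\le2\sum y_k+L'\tag{10}$$

fails with probability at most $e^{-L'}$.

*Proof of Theorem 3(a).* The empirical law of $m$ samples satisfies $\Pr(D_{\rm KL}(\hat p\|p)>L/m)\le(m+1)^Se^{-L}$ (Cover & Thomas, 2006, Theorem 11.2.1). Also $h^2\le D_{\rm KL}$, and $h^2\le2\le L$. A union bound over pairs and $m\le nT$ shows that, with probability at least $1-\eta/2$, we have $h^2(\hat p_k,p)\le b_k$ at all pairs and for all $k$. We work on this event.

Let $\kappa_k(\pi)$ and $\hat\kappa_k(\pi)$ be the expectations of $1\wedge\sum_tb_k(s_t,a_t)$ under $p$ and $\hat p_k$. By Lemma 1 and (9), each is at most 100 times the other. Since $(1\wedge z)/2\le1-e^{-z}\le1\wedge z$, the policy $\pi_k$ maximises $\hat\kappa_k$ to within a factor 2. As $b_k$ is non-increasing in $k$,

$$n\max_\pi\kappa_{n+1}(\pi)\le C\sum_{k\le n}\kappa_k(\pi_k).$$

Let $Y_k$ be the realised value of $1\wedge\sum_tb_k(s_t,a_t)$ in episode $k$. There are at most $SA(1+\log_2(nT))$ episodes in which some count more than doubles. In any other episode, the $j$-th overall visit to a pair has $b_k\le2L/j$. Therefore

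$$\sum_kY_k\le SA(1+\log_2(nT))+2LSA(1+\log(nT)).$$

By (10), outside a further event of probability $\eta/2$,

$$\max_\pi\kappa_{n+1}(\pi)\le CS^2A\log^2(2SAnT/\eta)/n.$$

The confidence set contains $\mu$. The kernels of any member $\nu$ are within squared Hellinger distance $4b_{n+1}$ of the true ones. Lemma 1 gives $H(\mu,\nu)^2\le324\max_\pi\kappa_{n+1}(\pi)$, and (6) applies for every task and every $\alpha$. ∎

### A.4 The upper bound for one task

Write $\Lambda=\log(2SAnT)$, and use the notation of Sec. 4.3.

**Lemma 2** (coverage). *With probability at least $1-1/n$, the counts from step 1 satisfy*

$$\kappa:=\max_\pi\mathbb E_\pi\Big[1\wedge\sum_tb_{n+1}(z_t)\Big]\le\frac{CSAT^2\Lambda^2}n.$$

*Proof.* Define, with $V_k^*=0$ at time $T$,

$$Q^*_k(z)=b_k(z)-\log\sum_{s'}p(s'\mid z)e^{-V^*_k(s')},\qquad V^*_k=\max_aQ^*_k.$$

These functions are at most $T$ and non-increasing in $k$. Moreover $e^{-V_k^*(s_0)}=\min_\pi\mathbb E_\pi e^{-\sum_tb_k(z_t)}$, so $\kappa\le2V^*_{n+1}(s_0)$.

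If the $i$-th visit to $z$ occurs in episode $k$ and leads to $s'$, put $\xi_i=Q^*_k(z)-b_k(z)-V^*_k(s')$. Given the past, $e^{\xi_i}$ has mean one. Apply Ville's inequality and a union bound over $z$ and the starting index. With probability at least $1-Nne^{-L}\ge1-1/n$, every sum of consecutive $\xi_i$ is at most $L$.

On this event, the tables used by the algorithm satisfy $Q_k\ge Q^*_k$, by induction on $k$. Indeed, a batch collected in episodes $k_1<\dots<k_M=k$ has

$$\bar Y+\frac LM\ge\frac1M\sum_iQ^*_{k_i}(z)\ge Q^*_{k+1}(z).$$

Next consider a completed batch that changes $Q(z)$ from $Q$ to $Q'$. We have $L/M\le Q/(2T)$ and $MQ\le4TL$. Hence

$$\sum_{\rm batch}\Big[\big(1-\tfrac1{2T}\big)Q-Y\Big]\le M(Q-Q')\le4TL\log(Q/Q').$$

Every target is at least $1/n$, so $Q(z)$ stays in $[1/n,T]$ and the logarithms sum to at most $\log(nT)$. An unfinished batch contributes at most $4TL$. The terms $b_k(z)$ sum to at most $1+\log n$ over all visits to $z$.

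Let $X_t=\sum_kV_k(s^k_t)$, where $s_t^k$ is the state at time $t$ of episode $k$. Since actions are greedy, summing over the pairs at time $t$ gives

$$\big(1-\tfrac1{2T}\big)X_t\le X_{t+1}+CSAT\Lambda^2.$$

As $X_T=0$ and $(1-\frac1{2T})^T\ge\frac12$, we get $X_0\le CSAT^2\Lambda^2$. Finally, $X_0\ge nV^*_{n+1}(s_0)$. ∎

The empirical model may be far from the truth in Hellinger distance. We will show that its optimal policy is also optimal in another model that is close to the truth and has small evidence. This is a use of value equivalence (Grimm et al., 2020), based on a conditioning inequality of Csiszár (1984).

**Lemma 3** (surrogate kernel). *Let $\hat p$ be the empirical law of $m$ independent samples from a distribution $p$ on $S$ points. Fix a function $g\ge0$ and numbers $\epsilon,\eta>0$. There is a distribution $\tilde p$, depending on the sample, such that:*

1. *$\mathbb E\tilde p=p$;*
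2. *$\hat pg=\theta\,\tilde pg$ for some $\theta\in[e^{-\epsilon},e^\epsilon]$, where $pg=\sum_sp(s)g(s)$;*
3. *with probability at least $1-\eta$, $h^2(\tilde p,p)\le\log(K/\eta)/m$, where $K=1+S(2+\epsilon^{-1}\log m)$.*

*Proof.* Give the sample the label $J=\lfloor\epsilon^{-1}\log\hat pg\rfloor$, with $J=-\infty$ if $\hat pg=0$. Set $\tilde p=\mathbb E[\hat p\mid J]$. The first two claims are immediate.

We have $\hat pg\in[g(s)/m,g(s)]$ for the sampled point $s$ with the largest value of $g$. So $J$ takes at most $K$ values. With probability at least $1-\eta$, the realised label $j$ therefore has $\Pr(J=j)\ge\eta/K$.

Given $J=j$, the joint law of the sample has KL-divergence $\log(1/\Pr(J=j))$ from $p^{\otimes m}$, and each of its marginals is $\tilde p$. The KL-divergence from a product measure is at least the sum of the marginal divergences. Hence $mD_{\rm KL}(\tilde p\|p)\le\log(K/\eta)$. ∎

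*Proof of Theorem 4(a).* Assume $Z_\mu>0$. Let $d(z)$ be the sum, over the $n$ greedy policies, of the probability of visiting $z$. Let $m'(z)$ be the count in step 2. By (10), with probability at least $1-1/n$, all pairs satisfy $m(z)\le2d(z)+L$ and $m'(z)\ge4d(z)-L$. Then $m'(z)\ge m(z)$ whenever $m(z)\ge3L$.

Condition on step 1. Generate step 2 by giving each pair an independent infinite list of independent successors. Define $\hat p(\cdot\mid z)$ from the first $m(z)$ entries of the list when $m(z)\ge3L$, and as the point mass at $\dagger$ otherwise. On the event above, this is the kernel used by the algorithm. Let $\hat W$ and $\hat\pi$ be the output of (4) for this kernel.

For a pair $z$ at time $t$, the function $\hat W_{t+1}$ depends only on lists at later times. If $m(z)\ge3L$, apply Lemma 3 conditionally on those lists, with $g=\hat W_{t+1}$, $\epsilon=1/(nT)$ and $\eta=1/(Nn)$. This gives $\tilde p(\cdot\mid z)$ and $\theta_z$. At all other pairs, put $\tilde p=\hat p$ and $\theta_z=1$. Let $\tilde\nu$ and $\nu$ be the trajectory weights of the kernels $\tilde p$ and $\theta_z\tilde p$. They have three properties.

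*The policy $\hat\pi$ maximises $F_\nu$.* By construction, the kernels $\theta_z\tilde p$ and $\hat p$ produce the same values in (4).

*The evidence is small.* Fix a trajectory that avoids $\dagger$. Average its weight under $\tilde\nu$ over the lists at time 0, then over those at time 1, and so on. Each factor averages to the true transition probability or is zero. Thus $\mathbb EZ_{\tilde\nu}\le Z_\mu$. Since $\nu\le e^{1/n}\tilde\nu$, we get $\mathbb EZ_\nu\le3Z_\mu$.

*The model is close to the truth.* With probability at least $1-1/n$, every pair satisfies $h^2(\tilde p,p)\le C\Lambda b_{n+1}(z)$. For pairs with $m(z)<3L$, this follows from $h^2\le2$. Lemma 1 gives $H(\mu,\tilde\nu)^2\le C\Lambda\kappa$. Also $H(\tilde\nu,\nu)\le e^{1/(2n)}-1\le1/n$. By Lemma 2, outside an event of probability $2/n$,

$$H(\mu,\nu)^2\le\delta:=CSAT^2\Lambda^3/n.$$

The loss never exceeds 1. Theorem 1 and Jensen's inequality now give

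$$\mathbb E\,\ell_\mu(\hat\pi)\le\frac{8\delta^\alpha}{\alpha(1-\alpha)}\,\mathbb E\Big(\frac{Z_\mu+Z_\nu}{2Z_\mu}\Big)^{1-\alpha}+\frac3n\le\frac{C\delta^\alpha}{\alpha(1-\alpha)}.\qquad∎$$

### A.5 The lower bounds and Corollary 1

Arrange $J=\lfloor S/4\rfloor$ states in a deterministic $A$-ary tree, filled level by level. We call the actions that leave the tree *arms*. There are $K=J(A-1)+1\ge\max\{4,SA/16\}$ of them. An arm leads to an outcome state, whose only action leads to an absorbing sink. One initial state precedes the tree. Both constructions below fit within non-degenerate $(S,A,T)$.

We take $\pi_b=1$ and use some zero weights. The loss is continuous in $w$, uniformly in the policy, wherever the evidence is positive. So the same bounds hold for finite rewards, with smaller constants.

*Proof of Theorem 3(b).* The initial state has an opt-out action and an action that enters the tree. Draw independent fair bits $c_{ji}$ for $j\le K$ and $i\le J$. Let $\rho=\min\{1,KJ/(8n)\}$. With probability $\rho$, arm $j$ draws a uniform index $i$ and moves to the outcome state $(i,c_{ji})$. Otherwise it moves to a failure state.

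The expected number of bits revealed is at most $KJ/8$. So with probability at least $3/4$, some arm $j$ has at least $J/2$ unrevealed bits. Condition on the data and the learner's randomness, and fix such an arm. Its unrevealed bits are still independent and fair.

Call a bit array *served* if, in its MDP, the learner's output has loss below $\frac{\alpha(1-\alpha)}{256}(\rho/4)^\alpha$ on every Markov task. Two served arrays differ in fewer than $J/4$ bits of arm $j$. Otherwise, let $B$ be the event of pulling arm $j$ and reaching an outcome that is possible only under the first array. Then (8) applies with $a\ge\rho/4$ and $\gamma=0$. The task used there is Markov, which is a contradiction.

With conditional probability at least $1/2$, the true array differs from any fixed array in at least $J/4$ bits of arm $j$. So it is not served with probability at least $3/8$. Averaging over the bits gives one MDP with this property, and $KJ\ge S^2A/128$. ∎

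*Proof of Theorem 4(b).* Now the initial state has one action, which leads with equal probability to the tree or to an *ordinary* outcome state. Let $\rho=\min\{1,K/(4n)\}$. In MDP $j$, arm $j$ reaches a *goal* state with probability $\rho$, and all other pulls fail. Fix $\theta\in(0,1/2]$. Give weight $\theta$ to the ordinary state, $(1-\theta)/\rho$ to the goal and $0$ to failure.

If a policy chooses arm $j$ with probability $y$ on entering the tree, then in MDP $j$,

$$F_\mu/Z_\mu^{1-\alpha}=2^{-\alpha}\big[\theta^{1-\alpha}+(\rho y)^\alpha(1-\theta)^{1-\alpha}\big].\tag{11}$$

So $y\le1/2$ implies $\ell_\mu\ge c\rho^\alpha$, where $c=(1-2^{-\alpha})/2$.

Couple the learner's run in MDP $j$ with its run in the MDP where every pull fails. For uniformly random $j$, the two runs differ with probability at most $\rho n/K\le1/4$. In the second run, the output gives probability above $1/2$ to at most one arm. That arm is $j$ with probability at most $1/K\le1/4$. Hence for some $j$, we have $y\le1/2$ with probability at least $1/2$. ∎

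*Proof of Corollary 1.* By (2), it suffices that $\ell_\mu\le e^{-(1-\alpha)\Gamma_0}(1-e^{-(1-\alpha)\varepsilon})$. The upper bound follows from Theorem 3(a), and from Theorem 4(a) with Markov's inequality.

For the lower bound, choose $\theta$ in the last construction so that $2^{-\alpha}\theta^{1-\alpha}=e^{-(1-\alpha)\Gamma_0}$. The assumption on $\Gamma_0$ gives $\theta\le1/2$, and (11) gives $\Gamma<\Gamma_0$. By (2) and (11), any policy with $y\le1/2$ has

$$\mathcal L^*_\alpha-\mathcal L_\alpha\ge\frac{c\rho^\alpha}{e^{-(1-\alpha)\Gamma_0}+\rho^\alpha}.$$

For $\varepsilon\le c/2$, success therefore requires $\rho^\alpha\le(2\varepsilon/c)e^{-(1-\alpha)\Gamma_0}<1$. Then $\rho=K/(4n)$, and rearranging gives the claim. ∎

### A.6 The classification of learnable divergences

For the stated functions $f$, the excess divergence is $c\,\ell_\mu$. So they are uniformly learnable by Theorem 3(a).

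For the converse, suppose that the kernels of two MDPs differ by at most $\rho_0$ in total variation at every pair. The laws of $n$ episodes then differ by at most $nT\rho_0$. Uniform learnability therefore implies the following property for MDPs of any fixed size.

> **(∗)** For every $\varepsilon>0$ there is $\rho_0>0$ such that, for every Markov task with finite rewards, any two MDPs within $\rho_0$ of each other have a common $\varepsilon$-optimal policy.

We take $\pi_b=1$ throughout. Each trajectory below passes through one outcome state, which sets its weight.

**Step 1: one policy is optimal for every value of the evidence.** Fix $h>0$. The initial state leads to a decision state with probability $\sigma$, to an outcome of weight $R$ with probability $\rho$, and otherwise to an outcome of weight $\sigma$. At the decision state, the first action gives weight 1. The second gives weight $e^h$ or $e^{-h}$ with equal probability. If the first action has probability $y$ and the evidence is $Z$, then

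$$D_f=\text{const}+\frac\sigma Z\Phi_Z(y),\qquad\Phi_Z(y)=f(Zy)+\frac12\sum_\pm e^{\mp h}f\big(Z(1-y)e^{\pm h}\big).$$

Given $0<Z_1<Z_2$, fix $\sigma<1/2$ with $\sigma(2+\cosh h)<Z_1$. For large $R$, there are values $\rho_1,\rho_2$ of $\rho$ that give evidence exactly $Z_1,Z_2$. Both tend to zero as $R\to\infty$. By (∗), the functions $\Phi_{Z_1}$ and $\Phi_{Z_2}$ have a common $\varepsilon$-minimiser for every $\varepsilon>0$. They are lower semicontinuous on $[0,1]$, so they have a common minimiser.

The sets of minimisers of the convex functions $\Phi_Z$ are thus compact intervals that intersect pairwise. Hence one point $y$ minimises $\Phi_Z$ for all $Z>0$.

**Step 2: $f''$ is a power.** This step parallels the characterisation of homogeneous means (Hardy et al., 1952). Marthe et al. (2023) use a related invariance to single out exponential utilities.

If $y=0$, optimality gives $f'(0+)\ge\frac12\sum_\pm f'(Ze^{\pm h})$ for almost all $Z$. If $y=1$, it gives $f'(Z)\le f'(0+)$ for almost all $Z$. In either case $f$ would be affine, so $0<y<1$.

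Put $g(t)=f'(e^t)$, which is non-decreasing and non-constant, and put $c_h=\log\frac y{1-y}$. The first-order condition is

$$g(t+c_h)=\tfrac12\big[g(t+h)+g(t-h)\big]\quad\text{for almost all }t.\tag{12}$$

If $|c_h|\ge h$, monotonicity would give $g(t+h)=g(t-h)$ almost everywhere, making $g$ constant. So $|c_h|<h$.

Let $\tilde g$ be the convolution of $g$ with a smooth, compactly supported probability density. It is non-decreasing, non-constant, and satisfies (12) everywhere. Taylor expansion at a point where $\tilde g'>0$ shows that $2c_h/h^2$ has a finite limit as $h\to0$. Call this limit $\alpha-1$, where now $\alpha\in\mathbb R$. It does not depend on the smoothing density.

Expanding at an arbitrary point then gives $\tilde g''=(\alpha-1)\tilde g'$. Hence $g''=(\alpha-1)g'$ as distributions, and $f''(z)$ is a positive multiple of $z^{\alpha-2}$. Adding an affine function to $f$ changes $D_f$ by a constant. Up to this and a positive factor, $f$ is therefore one of

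$$z^\alpha\ \ (\alpha>1\text{ or }\alpha<0),\qquad z\log z\ \ (\alpha=1),\qquad-\log z\ \ (\alpha=0),\qquad-z^\alpha\ \ (0<\alpha<1).$$

**Step 3: the orders outside $(0,1)$ fail.** Consider two MDPs with two initial actions. In MDP $i$, action $i$ leads with probability $\rho$ to an outcome of weight $R$. All other outcomes have weight 1. The two MDPs are within $\rho$ of each other. If action $i$ has probability $y$, then in MDP $i$ we have $Z=2-\rho+\rho R$ and

$$D_f=\frac1Z\big[f(Z(1-y))+(1-\rho)f(Zy)+\rho Rf(Zy/R)\big].$$

Every policy has $y\ge1/2$ in one of the two MDPs and $y\le1/2$ in the other.

For $\alpha\ge1$, fix $\rho$ and let $R\to0$. The choice $y=0$ has likelihood ratio $Z\le2$, so its $D_f$ is bounded and $\Gamma\le\log2$. Since $f$ is bounded below and $f(z)/z\to\infty$, we have $D_f\to\infty$ uniformly over $y\ge1/2$. This contradicts (∗), both for $D_f$ and for $\mathcal L_\alpha$.

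For $\alpha\le0$, fix $\rho$ and let $R\to\infty$. Here $f$ is decreasing and $f(z)/z\to0$. The infimum of $D_f$ over $y\le1/2$ is at least $f(\rho/2)-o(1)$, while $y=3/4$ gives $f(3\rho/4)+o(1)$. Moreover,

$$f(\rho/2)-f(3\rho/4)\ge f(1/2)-f(3/4)>0$$

for every $\rho\in(0,1]$. This again contradicts (∗).

**The importance weighted bound.** With $k$ independent trajectories, the objective is

$$\mathbb E\log\frac1k\sum_{j\le k}\frac{w(\tau_j)}{x_\pi(\tau_j)}.$$

In the MDPs of Step 3, the choice $y=0$ has value 0. Suppose $y\ge1/2$ and $R<1/2$. With probability at least $(\rho/2)^k$, all $k$ trajectories have weight $R$, and the average inside the logarithm is then at most $2R$. This average has mean at most $Z\le2$, and $\log z\le z$. So the objective is at most $2+(\rho/2)^k\log(2R)$, which tends to $-\infty$ as $R\to0$. Thus (∗) fails. ∎
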